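# Minimal violation of volumetric dose objectives in optimal control of radiative transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** In radiotherapy treatment planning, the dose should be at least $U$ on a target and at most $L<U$ on the surrounding tissue. Barnard and Clason proposed an $L^1$ penalty as a convex substitute for the volume on which these constraints fail. We ask how small this volume can be made when the state equation is the radiative transport equation and the inflow control is bounded by $M$. For every smooth target, the $L^1$ norm of the violation is bounded from below independently of $M$. Nevertheless, for weak scattering the least violated volume tends to zero. It has the exact order $1/\log M$ in two dimensions, and its order lies between $M^{-\varepsilon}$ and $(\log M)^{-2}$ in three. For arbitrary scattering, only the scattered part of the dose on the risk region matters as $M\to\infty$. The controls that achieve this are of Besicovitch type. In contrast, minimizers of the $L^1$ penalized problem violate a fixed volume, for all weights in radial geometry and for a sufficiently large relative weight on the risk region in general.

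## 1 Introduction

We study the control of a radiation field with the aim of minimizing the volume on which the deposited dose misses prescribed levels. This volume is what a dose volume histogram reports at those levels, and it is the design objective behind the work of Barnard and Clason [3]. They treat general linear state equations, test their method on the heat equation, and name radiative transport as the intended application. We show that for transport, the violated volume behaves very differently from its convex substitute.

Specifically, let $\Omega\subset\mathbb R^n$, $n\ge2$, be open, bounded and convex. The target $\omega_T$ is a nonempty open set with $C^2$ boundary and $\overline{\omega_T}\subset\Omega$, and the risk region is $\omega_R=\Omega\setminus\overline{\omega_T}$. Let $dv$ be the normalized measure on the unit sphere $\mathbb S$, and let $0\le\sigma_s\le\sigma$ be constant scattering and total cross sections. The time-integrated particle density solves

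$$
v\cdot\nabla_x y+\sigma y=\sigma_s\int_{\mathbb S}y(x,v')\,dv'\quad\text{in }\Omega\times\mathbb S,\qquad y=u\quad\text{on the inflow boundary},\tag{1.1}
$$

and the dose is $Du=\int_{\mathbb S}y(\cdot,v)\,dv$. For levels $0\le L<U$, set

$$
E_T(u)=\omega_T\cap\{Du<U\},\qquad E_R(u)=\omega_R\cap\{Du>L\}.
$$

We are interested in the violated volume and its least value,

$$
\mathcal V(u)=|E_T(u)|+|E_R(u)|,\qquad \mathcal V^*(M)=\inf_{0\le u\le M}\mathcal V(u).
$$

Since $\mathcal V$ is not convex, the approach of [3] (here without tracking term) is to solve instead

$$
\min_{0\le u\le M}\ \tfrac12\|u\|_{L^2}^2+\beta_1\|(Du-U)^-\|_{L^1(\omega_T)}+\beta_2\|(Du-L)^+\|_{L^1(\omega_R)}\tag{P}
$$

with $\beta_1,\beta_2>0$. How much volume has to be violated, and does (P) come close to it?

The pointwise constraints turn out to be infeasible by a fixed margin in $L^1$, however large $M$ is. One might therefore expect a fixed volume to be lost. This is not so. If $\sigma_sU\le\kappa L$ for a certain $\kappa>0$, and in particular if there is no scattering, then for $n=2$

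$$
\frac{c}{\log M}\le\mathcal V^*(M)\le\frac{C}{\log M}\qquad(M\ge2).\tag{1.2}
$$

The upper bound is $C(\log M)^{1-n}$ in every dimension, and for $n=3$ no power rate is possible. The condition on $\sigma_s$ is necessary up to the value of $\kappa$. On the other hand, the solutions of (P) satisfy $\mathcal V\ge c$ uniformly in $M$ and in the weights if $\beta_2/\beta_1$ is large enough, or if $\omega_T$ and $\Omega$ are concentric balls.

These results touch two bodies of earlier work. Treatment planning with transport equations is studied in [4, 13, 17], and convex substitutes for dose volume constraints in [3, 14]. For unscattered beams, the relation between radial dose profiles and Abel's equation, and the obstruction caused by $u\ge0$, are classical [5, 9]. We know of no estimate of $\mathcal V^*(M)$ in this literature.

In geometric measure theory, Davies [10] showed that a planar set can be covered by lines without adding area. Extensions are given in [11, 7, 6], and [2] discusses the overlap that finite approximations must pay. To our knowledge, no sharp rate was known for Davies' theorem; for $\sigma=L=0$, (1.2) provides one for smooth domains. Logarithmic rates are known for neighborhoods of Kakeya sets, in the plane by Córdoba [8] and Keich [15]. Sets attaining the power $1-n$ were recently constructed in [12] and in [1], which also treats truncated Nikodym sets. Our beams adapt the binary digit form of the Perron tree [16, 15], and our lower bounds use Córdoba's argument and the theorem of Wang and Zahl [18]. The additional difficulty is that the same lines must be compressed on all of $\omega_R$, deliver a full dose almost up to $\partial\omega_T$, and produce a bounded scattered dose. In the lower bound, $L$ may moreover be arbitrarily close to $U$.

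Section 2 proves infeasibility and the lower bounds. Section 3 constructs the controls and treats the limit $M\to\infty$ for arbitrary scattering. Section 4 compares the outcome with (P).

## 2 Infeasibility and lower bounds

We begin by writing (1.1) in reduced form. After a translation and a dilation, we may assume that $0\in\Omega$ and $\operatorname{diam}\Omega\le\frac14$. Constants $c,C>0$ may depend on the data, but never on $u$, $M$, $\beta_1$ or $\beta_2$. Functions on $\Omega$ are extended by zero, and we fix Borel representatives throughout.

We identify the inflow boundary with the set $\Gamma$ of oriented lines $\ell=z+\mathbb Rv$, $z\perp v$, that meet $\Omega$. It carries the finite measure $dz\,dv$. A *control* is a nonnegative $u\in L^2(\Gamma)$. Let $\tau(x,v)$ be the distance from $x$ to $\partial\Omega$ in direction $-v$, and define

$$
Bu(x)=\int_{\mathbb S}e^{-\sigma\tau(x,v)}u(x+\mathbb Rv)\,dv,\qquad
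Kf(x)=\frac12\int_{\mathbb S}\int_{\mathbb R}e^{-\sigma|t|}f(x+tv)\,dt\,dv .
$$

Then $B:L^p(\Gamma)\to L^p(\Omega)$ has norm at most $1$ for $1\le p\le\infty$, and $B^*f(\ell)=\int_\ell e^{-\sigma\tau}f$. With $Xf(\ell)=\int_\ell f$, we thus have $e^{-\sigma}Xf\le B^*f\le Xf$ for $f\ge0$.

The operator $K$ has the symmetric kernel $|\mathbb S|^{-1}e^{-\sigma|x-x'|}|x-x'|^{1-n}$, and Schur's test gives $\|\sigma_sK\|\le1-e^{-\sigma}$ on every $L^p(\Omega)$. Integrating (1.1) along lines yields

$$
Du=Bu+D_su,\qquad D_su=\sigma_sKDu=\sigma_s(\mathrm{Id}-\sigma_sK)^{-1}KBu,\tag{2.1}
$$

where $(\mathrm{Id}-\sigma_sK)^{-1}$ is positive and has norm at most $e^\sigma$. We call $Bu$ the primary and $D_su$ the scattered dose.

Transport doses need not be continuous, so the argument for infeasibility in [3] does not apply. We compare instead two thin shells near a strictly convex point of $\partial\omega_T$.

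**Lemma 2.1.** *For every $\eta>0$ there are $c_0>0$ and bounded probability densities $\mu_T$ on $\omega_T$ and $\mu_R$ on $\omega_R$ with the following property. If $X\mu_T(\ell)>0$, then $X\mu_R(\ell)\ge c_0$, and*

$$
\int_\ell a\mu_T\le(1+\eta)\int_\ell a\mu_R
$$

*for every $a>0$ on $\ell\cap\Omega$ such that $\log a$ is $\sigma$-Lipschitz.*

*Proof.* Take a point where $\partial\omega_T$ touches an enclosing sphere. In local coordinates $x=(\bar x,x_n)$ centered there, $\omega_T=\{x_n>g(\bar x)\}$ with $g(0)=0$, $\nabla g(0)=0$ and $\nabla^2g(0)>0$. The function $\phi=e^{g(\bar x)-x_n}-1$ is locally negative on $\omega_T$ and positive on $\omega_R$, and $\nabla^2\phi(0)>0$.

Given $\theta>0$, choose $r>0$ and a positive definite matrix $H$ such that $\{|x|\le2r\}$ lies in $\Omega$ and in the chart, and $H\le\nabla^2\phi\le(1+\theta)^2H$ there. We also require that $\partial\omega_T\cap\{|x|=r\}$ has zero surface measure.

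The function $m(s)=1/(\pi(1-s)\sqrt{-s})$ on $s<0$ has integral $1$. The substitution $s=q\sin^2\vartheta$ gives the classical identity

$$
\int_q^0\frac{m(s)\,ds}{\sqrt{s-q}}=\frac1{\sqrt{1-q}},\qquad\text{and}\qquad \frac1{\sqrt{1-q}}\le\int_0^1\frac{ds}{\sqrt{s-q}}\qquad(q<0).\tag{2.2}
$$

Let $m_R=\chi_{(0,1)}$ and $m_T=m\chi_{(-s_0,-1/s_0)}$, with $s_0$ so large that $\int m_T\ge1-\theta$. For small $\epsilon>0$ set

$$
\tilde\mu_T=\chi_{\{|x|<r\}}\,m_T(\phi/\epsilon),\qquad
\tilde\mu_R=\chi_{\{|x|<r+\epsilon^{1/4}\}}\,m_R(\phi/\epsilon).
$$

Let $\ell$ have direction $v$ and satisfy $X\tilde\mu_T(\ell)>0$, and put $\gamma=v^\top Hv$. Extend the restriction of $\phi$ to $\ell\cap\{|x|\le2r\}$ to a function $\psi$ on $\ell$ with $\gamma\le\psi''\le(1+\theta)^2\gamma$. Its minimum is $\epsilon q$ for some $q<0$. On each of the two half-lines $J$ starting at the minimizer,

$$
2\gamma(\psi-\epsilon q)\le(\psi')^2\le2(1+\theta)^2\gamma(\psi-\epsilon q).
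$$

Hence, for every $f\ge0$,

$$
\int_Jf(\psi/\epsilon)\le\sqrt{\frac{\epsilon}{2\gamma}}\int_q^\infty\frac{f(s)\,ds}{\sqrt{s-q}}\le(1+\theta)\int_Jf(\psi/\epsilon).\tag{2.3}
$$

In particular, the interval $J'=J\cap\{-s_0\epsilon\le\psi\le\epsilon\}$ has length at most $\epsilon^{1/4}$ for small $\epsilon$, uniformly in $\ell$.

If $\tilde\mu_T$ does not vanish on $J$, then $J'\subset\{|x|<r+\epsilon^{1/4}\}$, where $\psi=\phi$. By (2.2) and (2.3),

$$
\int_Ja\tilde\mu_T\le(1+\theta)e^{\sigma\epsilon^{1/4}}\int_Ja\tilde\mu_R .
$$

Since $\psi$ rises from $0$ to $\epsilon$ on $J'$, also $\int_J\tilde\mu_R\ge\epsilon/\sup_{|x|\le 2r}|\nabla\phi|$. Finally, the coarea formula gives $\int\tilde\mu_T/\int\tilde\mu_R\to\int m_T\ge1-\theta$ as $\epsilon\to0$. We take $\theta$ and then $\epsilon$ small and normalize. ∎

From now on we fix $\eta$ with $(1+\eta)^2L<U$. The weights $a=e^{-\sigma\tau}$ and $a=e^{-\sigma|t|}$ give

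$$
B^*\mu_T\le(1+\eta)B^*\mu_R,\qquad K\mu_T\le(1+\eta)K\mu_R.\tag{2.4}
$$

By (2.1), $\int\mu_TDu\le(1+\eta)\int\mu_RDu$ for every control. Since both densities are bounded and $(1+\eta)L<U$, we obtain infeasibility with a margin.

**Corollary 2.2.** *Every control satisfies $\|(Du-U)^-\|_{L^1(\omega_T)}+\|(Du-L)^+\|_{L^1(\omega_R)}\ge c$.*

A small violated volume is therefore possible only if the excess dose concentrates. We show next that it must do so along the lines used by the control. Set

$$
\lambda=\frac{\eta\,e^{-\sigma}c_0}{(1+\eta)\|\mu_R\|_\infty},\qquad
\mathcal H(u)=\{\ell\in\Gamma:X\chi_{E_R(u)}(\ell)>\lambda\}.
$$

**Proposition 2.3.** *There is $c_1>0$ such that for every control $u$ and every measurable $Z\subset\Omega$,*

$$
\mathcal V(u)+|Z|+\int_{\Omega\setminus Z}B(u\chi_{\mathcal H(u)})\,dx\ge c_1 .
$$

*Proof.* Let $\mu'=\mu_R\chi_{\omega_R\setminus E_R}$. If $\ell\notin\mathcal H$ and $X\mu_T(\ell)>0$, then

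$$
B^*(\mu_R-\mu')(\ell)\le\lambda\|\mu_R\|_\infty\le\frac{\eta}{1+\eta}B^*\mu_R(\ell).
$$

With (2.4), this gives $B^*\mu_T\le(1+\eta)^2B^*\mu'$ outside $\mathcal H$. On $\Omega$ we have $K\mu_R\ge e^{-\sigma}/|\mathbb S|$ and $K(\mu_R-\mu')\le C|E_R|^{1/n}$. We may assume that $|E_R|$ is small, and then in the same way $K\mu_T\le(1+\eta)^2K\mu'$.

The function

$$
d=Du-B(u\chi_{\mathcal H})=B(u\chi_{\Gamma\setminus\mathcal H})+\sigma_sKDu
$$

satisfies $0\le d\le Du$. Consequently $\int\mu_Td\le(1+\eta)^2\int\mu'd\le(1+\eta)^2L$. Integrating only over $\omega_T\setminus(E_T\cup Z)$ gives

$$
\int\mu_Td\ge U-\|\mu_T\|_\infty\Big(U|E_T|+U|Z|+\int_{\Omega\setminus Z}B(u\chi_{\mathcal H})\Big).
$$

The claim follows from $(1+\eta)^2L<U$. ∎

We will take for $Z$ the union of the lines that are close to $E_R$ along a substantial length. Call the $\delta$-neighborhood of a unit segment a $\delta$-tube. For $n=3$ we use the following result.

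**Theorem (Wang and Zahl [18, Theorem 1.2]).** *For every $\varepsilon>0$ there is $k>1$ such that the following holds for small $\delta$. Let $T_1,\dots,T_m$ be $\delta$-tubes in the unit ball of $\mathbb R^3$ such that each rectangular prism of dimensions $a\times b\times2$ contains at most $100ab\delta^{-2}$ of them. If $Y_j\subset T_j$ are measurable with $|Y_j|\ge\vartheta|T_j|$, then $|\bigcup Y_j|\ge\delta^\varepsilon\vartheta^k\sum|T_j|$.*

Let $\ell^\delta$ denote the $\delta$-neighborhood of $\ell$. Put $\Phi(\delta)=\log(1/\delta)$ if $n=2$, and $\Phi(\delta)=\delta^{-\varepsilon}$ with any fixed $\varepsilon>0$ if $n=3$.

**Lemma 2.4.** *Let $n\in\{2,3\}$ and $\lambda'>0$. For measurable $E\subset\Omega$, let $Z_\delta(E)$ be the open set of points of $\Omega$ lying on a line with $|E\cap\ell^\delta|>\lambda'\delta^{n-1}$. Then $|Z_\delta(E)|\le C\Phi(\delta)|E|$ for small $\delta$, with $C$ independent of $E$ and $\delta$.*

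*Proof.* Every direction has a component of modulus greater than $\frac12$, so it suffices to treat lines with $|v_1|>\frac12$. In a slice $\{x_1=t\}$ of the corresponding set, choose a maximal $2\delta$-separated subset $z_1,\dots,z_m$. The slice has measure at most $Cm\delta^{n-1}$. Let $T_j$ be the $\delta$-tube centered at $z_j$ along one of the lines in question. It lies in the unit ball, and $|E\cap T_j|>\lambda'\delta^{n-1}$. By Fubini's theorem it suffices to show that $m\delta^{n-1}\le C\Phi(\delta)|E|$.

For $n=2$ we follow [8]. If $|z_i-z_j|\ge C\delta$, then $T_i$ and $T_j$ can meet only at an angle of at least $c|z_i-z_j|$. Thus $|T_i\cap T_j|\le C\delta^2/(\delta+|z_i-z_j|)$, and by the Cauchy–Schwarz inequality

$$
(m\lambda'\delta)^2\le|E|\sum_{i,j}|T_i\cap T_j|\le C|E|\,m\delta\log(1/\delta).
$$

For $n=3$, suppose that an $a\times b\times2$ prism contains $m'\ge1$ of the tubes. It then contains $m'$ disjoint discs of radius $\delta$ in the plane $\{x_1=t\}$, and a point at distance $\frac14$ on either side of this plane. By convexity, $2ab\ge\frac\pi6m'\delta^2$. Hence the theorem of Wang and Zahl applies with $Y_j=E\cap T_j$. ∎

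It remains to relate $\delta$ to the size of the control. For this we use that $X$ gains half a derivative.

**Theorem 2.5.** *Every control satisfies*

$$
\mathcal V(u)\ge\frac{c}{\log(2+\|u\|_{L^2})}\quad(n=2),\qquad
\mathcal V(u)\ge c_\varepsilon(2+\|u\|_{L^2})^{-\varepsilon}\quad(n=3,\ \varepsilon>0).
$$

*In particular, $\mathcal V^*(M)\ge c/\log M$ and $\mathcal V^*(M)\ge c_\varepsilon M^{-\varepsilon}$, respectively, for $M\ge2$.*

*Proof.* Let $E=E_R(u)$, and let $g$ be the average of $\chi_E$ over balls of radius $\delta$. The Fourier slice theorem gives

$$
\|X(\chi_E-g)\|_{L^2}^2\le C\int_{\mathbb R^n}\frac{\min(1,\delta|\zeta|)^2}{|\zeta|}\,|\hat\chi_E(\zeta)|^2\,d\zeta\le C\delta .
$$

Hence $\mathcal X=\{\ell:X(\chi_E-g)(\ell)>\lambda/2\}$ has measure at most $C\delta$. Every $\ell\in\mathcal H(u)\setminus\mathcal X$ satisfies

$$
\lambda/2<Xg(\ell)\le C\delta^{1-n}|E\cap\ell^\delta|,
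$$

so $\ell\cap\Omega\subset Z:=Z_\delta(E)$ for a suitable fixed $\lambda'$. Therefore

$$
\int_{\Omega\setminus Z}B(u\chi_{\mathcal H})\le\|u\chi_{\mathcal X}\|_{L^1}\le C\delta^{1/2}\|u\|_{L^2}.
$$

This is at most $c_1/2$ for $\delta=c(2+\|u\|_{L^2})^{-2}$ with $c$ small. Proposition 2.3 and Lemma 2.4 now yield $(1+C\Phi(\delta))\mathcal V(u)\ge c_1/2$. ∎

## 3 Construction of controls

To obtain upper bounds, we superpose thin beams that are spread out inside the target and compressed outside it.

### 3.1 Compressed beams

Take orthonormal coordinates $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$ with origin in $\Omega$, so that $|t|\le1$ on $\Omega$. Let $f(p,q)\ge0$ be bounded with compact support. Define the control $u_f=|\mathbb S|(1+|q|^2)^{n/2}f(p,q)$ on the line $z=p+tq$, oriented by increasing $t$, and $u_f=0$ on all other lines. Since $dv=|\mathbb S|^{-1}(1+|q|^2)^{-n/2}dq$,

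$$
e^{-\sigma}f_t(z)\le Bu_f(t,z)\le f_t(z),\qquad f_t(z)=\int f(z-tq,q)\,dq.\tag{3.1}
$$

If $f$ is the density of a random pair $(p,q)$, then $f_t$ is the density of $p+tq$. We build such random lines from independent uniform signs $\epsilon_j=\pm1$.

**Lemma 3.1.** *Let $b_j\in\mathbb R$ with $b_j=b_J$ for $j\ge J$, and let $\xi=\sum_{j\ge1}\epsilon_j2^{-j}b_j$.*

1. *If $0<|b_1|\le\dots\le|b_J|$, then $\xi$ has density at least $1/(2|b_J|)$ on $[-|b_1|,|b_1|]$.*
2. *If $|b_1|\ge\dots\ge|b_J|>0$, then $\xi$ has density at most $1/(2|b_J|)$.*
3. *For each $k\ge0$, the values of $\xi$ lie in $2^k$ intervals of total length $2\sum_{m\ge1}2^{-m}|b_{k+m}|$.*

*Proof.* The tail $\xi_k=\sum_{j>k}\epsilon_j2^{-j}b_j$ lies in $[-r_k,r_k]$, where $r_k=\sum_{j>k}2^{-j}|b_j|$. This proves (3).

The tail $\xi_J$ is uniform on $[-r_J,r_J]$ with density $2^J/(2|b_J|)$. The density of $\xi_{k-1}$ is the mean of the two translates by $\pm2^{-k}b_k$ of the density of $\xi_k$. In case (1), $r_k\ge2^{-k}|b_k|$, so the two translates of $[-r_k,r_k]$ cover $[-r_{k-1},r_{k-1}]$; moreover $r_0\ge|b_1|$. In case (2), $r_k\le2^{-k}|b_k|$, so the translates have disjoint interiors. Both claims follow by downward induction. ∎

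We now let $b_j$ be affine functions of $t$ whose zeros sweep through $|t|\ge2h$. We weight them so that case (1) holds on all of $|t|\le h$.

**Lemma 3.2.** *Let $0<h\le\frac14$, $A=\operatorname{arsinh}(1/(2h))$, and let $N\ge4A$ be an integer. There is a random affine function $\xi(t)=p+tq$ with $|p|+|q|\le C/h$ such that:*

1. *$(p,q)$ has density at most $16^N$, and each $\xi(t)$ has density at most $4^N$;*
2. *for $|t|\le h$, the density of $\xi(t)$ is at least $\frac19$ on $[-\frac18,\frac18]$;*
3. *for $2h\le|t|\le1$, the values of $\xi(t)$ lie in a set of measure at most $CA/N$.*

*Proof.* For $j\ge0$ let $\theta_j=A(1-2\min(j,N)/N)$ and $s_j=\sinh\theta_j$, so that $|s_j|\le1/(2h)$. With further independent variables $\zeta_0,\zeta_1$, uniform on $[-1,1]$, set

$$
b_j(t)=e^{-2hs_j}(1-s_jt),\qquad
\xi(t)=\sum_{j\ge1}\epsilon_j2^{-j}b_j(t)+4^{-N}(\zeta_0+\zeta_1t).
$$

The bound on $p$ and $q$ is immediate, and the last term ensures (1).

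For $|t|\le h$ and $|s|\le1/(2h)$,

$$
\partial_s\log\big(e^{-2hs}(1-st)\big)=-2h-\frac{t}{1-st}\le0 .
$$

Since $s_j$ is nonincreasing, $\frac1{2e}\le b_1(t)\le\dots\le b_N(t)\le\frac{3e}2$. Lemma 3.1(1) now gives (2), because $3e<9$ and, as $N\ge6$, $\frac1{2e}-2\cdot4^{-N}>\frac18$.

For $2h\le|t|\le1$, write $1/t=\sinh\theta$ and choose $k<N$ with $\theta_{k+1}\le\theta\le\theta_k$. Then $|\theta-\theta_{k+m}|\le2Am/N\le m/2$ and $|t|\cosh\theta\le\sqrt2$. By the mean value theorem,

$$
|b_{k+m}(t)|\le e|t|\,|\sinh\theta-\sinh\theta_{k+m}|\le Cme^{m/2}A/N .
$$

Since $e^{1/2}<2$, Lemma 3.1(3) gives $2^k$ intervals of total length at most $CA/N$. The last term of $\xi$ adds at most $4\cdot2^{-N}$ to this length. ∎

### 3.2 Weak scattering

The volume that a beam irradiates outside the target is proportional to its cross section. We thus need to cover $\omega_T$ by pieces with summable cross sections. Whitney cubes do not have this property, but pieces elongated along the boundary do.

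A *cell* is a set which, in orthonormal coordinates with origin in it, has the form

$$
P=\{(t,z+tq_0):|t|\le h,\ z\in\Sigma\}
$$

with $\Sigma$ compact. Let $\Sigma^+$ be the closed $h^2$-neighborhood of $\Sigma$. We write $P^+$ and $P^\infty$ for the corresponding sets with $z\in\Sigma^+$ and with $|t|\le2h$ and $|t|\le1$, respectively.

**Lemma 3.3.** *There are finite families $\mathcal P_i$, $i\ge0$, of cells with $c2^{-i}\le h\le\frac14$, $|q_0|\le C$ and $P^+\subset\omega_T$, such that $\mathcal P_0,\dots,\mathcal P_I$ cover $\omega_T$ up to measure $C4^{-I}$ for each $I$. Moreover, $G_i=\sum_{P\in\mathcal P_i}\chi_{P^\infty}$ satisfies*

$$
G_i\le C2^i,\qquad\int G_i\le C2^{-i},\qquad\sup_x\int\frac{G_i(x')\,dx'}{|x-x'|^{n-1}}\le C(1+i)2^{-i}.\tag{3.2}
$$

*Proof.* Cover $\partial\omega_T$ by finitely many graphs $x_n=g(\bar x)$, $|\bar x|_\infty<r$. We choose them so that $g$ is $C^2$ on $|\bar x|_\infty\le2r$ and $\omega_T=\{x_n>g\}$ near this larger graph. Let $h_i=2^{-i}h_0$ with $h_0$ small. In each chart, tile $\mathbb R^{n-1}$ by cubes $Q$ of half-side $h_i$ and keep those meeting $\{|\bar x|_\infty<r\}$.

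Let $g_Q$ be the affine Taylor polynomial of $g$ at the center of $Q$. There is $C_0$, independent of $h_0$, with $|\nabla g_Q|\le C_0$ and $|g-g_Q|\le C_0h_i^2$ on $2Q$. With $a=2+2C_0$, put into $\mathcal P_i$ the sets

$$
P_Q=\{\bar x\in Q,\ ah_i^2\le x_n-g_Q(\bar x)\le10ah_i^2\}.
$$

These are cells with $t$ in the direction of $x_1$, $h=h_i$ and $q_0=(\partial_1g_Q)e_n$. On $P_Q^+$ we have $\bar x\in2Q$ and $h_i^2\le x_n-g\le11ah_i^2$, so $P_Q^+\subset\omega_T$.

The $P_Q$ cover the layer $2ah_i^2\le x_n-g\le8ah_i^2$, and consecutive layers abut. Removing from $\omega_T$ the sets $\{|\bar x|_\infty<r,\ |x_n-g|<8ah_0^2\}$ leaves a compact set. We cover it by finitely many small cubes and add these to $\mathcal P_0$. This proves the covering property.

It suffices to prove (3.2) for the cells of one chart. A line parallel to $e_n$ meets at most $C2^i$ of the sets $P_Q^\infty$, each in a length of at most $C4^{-i}$. Thus $G_i\le C2^i$ and $\int G_i\,dx_n\le C2^{-i}$, and the supports are uniformly bounded. In the last integral of (3.2), the region $|x-x'|<4^{-i}$ contributes at most $C2^i4^{-i}$. The rest contributes at most

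$$
C2^{-i}\int_{|\bar x'|\le C}\max(|\bar x-\bar x'|,4^{-i})^{1-n}\,d\bar x'\le C(1+i)2^{-i}.\qquad∎
$$

We can now prove the upper bound.

**Theorem 3.4.** *There is $\kappa>0$, depending only on $\Omega$, $\omega_T$ and $\sigma$, such that $\sigma_sU\le\kappa L$ implies*

$$
\mathcal V^*(M)\le C(\log M)^{1-n}\qquad(M\ge2).
$$

*In particular, (1.2) holds for $n=2$.*

*Proof.* By homogeneity, let $U=1$. The constants below do not depend on $L$ or $\sigma_s$. Let $N$ be large, and let $I$ be the least integer with $4^I\ge N^{n-1}$. The cells of $\mathcal P_i$, $i\le I$, satisfy $h\ge h_*:=cN^{(1-n)/2}$ and $A\le C(1+i)\le N/4$. Hence Lemma 3.2 applies to each of them.

Tile $\mathbb R^{n-1}$ by cubes $z_0+[-w,w]^{n-1}$, with $w>0$ to be chosen. For each of these cells, and each cube meeting its cross section $\Sigma$, consider the random line

$$
z=z_0+tq_0+8w\big(\xi^1(t),\dots,\xi^{n-1}(t)\big),
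$$

where the $\xi^k$ are independent copies of $\xi$ from Lemma 3.2. Let $f$ be $e^\sigma(72w)^{n-1}$ times the density of its coefficients, and let $u$ be the sum of all the controls $u_f$.

Put $r=C_1w/h_*$. For $C_1$ large and $|t|\le1$, both the random line and the cube translated by $tq_0$ stay within distance $r$ of $z_0+tq_0$. We require $2r\le h_*^2$. Then the cubes lie in $\Sigma^+$, and the lines stay in $P^\infty$ for $|t|\le1$.

*(i) Target.* By (3.1) and Lemma 3.2(2), $Du\ge Bu\ge1$ on every cell used. Hence $|E_T(u)|\le CN^{1-n}$.

*(ii) Primary dose on the risk region.* For $|t|\le2h$ the lines lie in $P^+\subset\omega_T$. For larger $|t|$ we use Lemma 3.2(3). A cell carries at most $|\Sigma^+|/(2w)^{n-1}$ beams, and $\sum_{P\in\mathcal P_i}|\Sigma^+|=\frac12\int G_i$. Therefore

$$
|\omega_R\cap\{Bu>0\}|\le C\sum_{i\le I}2^{-i}\Big(\frac{1+i}{N}\Big)^{n-1}\le CN^{1-n}.
$$

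*(iii) Scattered dose.* Let $F\ge Bu$ be the sum over all beams of the functions $f_t(z)\chi_{\{|t|\le1\}}$. Each term is at most $C4^{N(n-1)}$. A point lies in at most $C2^I$ of the sets $P^\infty$, and in at most $(C/h_*)^{n-1}$ beams of each cell. Thus $F\le e^{CN}$, independently of $w$.

Fix $x$ and let $k(x')=\max(|x-x'|,r)^{1-n}$. On any ball of radius $r$, this function varies by a factor of at most $3^{n-1}$. For each beam and each $t$, the function $f_t$ has the same integral as $e^\sigma36^{n-1}$ times the indicator of the translated cube, and both are supported in one such ball. With (3.2), it follows that

$$
KBu(x)\le Cr\|F\|_\infty+C\int kF\le Cre^{CN}+C\sum_{i\ge0}\int kG_i\le Cre^{CN}+C .
$$

Choose $w=e^{-C_2N}$ with $C_2$ so large that $re^{CN}\le1$ and $2r\le h_*^2$. By (2.1), $D_su\le\sigma_s/\kappa$ for a constant $\kappa>0$. If $\sigma_s\le\kappa L$, then $E_R(u)\subset\{Bu>0\}$, and so $\mathcal V(u)\le CN^{1-n}$.

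*(iv) Size of the control.* The slopes of the lines and the sum of the masses of the $f$ are bounded. Lemma 3.2(1) therefore gives $u\le C(16^Nw^{-2})^{n-1}\le e^{C_3N}$.

Taking $N=\lfloor\log M/C_3\rfloor$ proves the bound for large $M$, which suffices. The lower bound in (1.2) is Theorem 2.5. ∎

**Remark 3.5.** The condition on $\sigma_s$ is necessary up to the constant. If $\mathcal V(u)<\frac12\min(|\omega_T|,|\omega_R|)$, then $\|Du\|_{L^1}\ge U|\omega_T|/2$. By (2.1), $D_su\ge\sigma_sU|\omega_T|e^{-\sigma}/(2|\mathbb S|)$ on all of $\Omega$. This number cannot exceed $L$, since $|E_R|<|\omega_R|$.

### 3.3 Arbitrary scattering

For any $\sigma_s$, the primary dose can be removed from almost all of the risk region while the dose on the target is almost unchanged.

**Proposition 3.6.** *For every control $u$ there are bounded controls $u_N$ such that, in measure, $Du_N\to Du$ on $\omega_T$ and $Du_N\to D_su$ on $\omega_R$.*

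*Proof.* By a diagonal argument, it suffices to obtain convergence on fixed nonempty compact sets $F_T\subset\omega_T$ and $F_R\subset\omega_R$. Let $4\rho$ be their distance; constants may now depend on $\rho$. The controls for which this convergence can be achieved form a convex cone that is closed under $L^1$ limits. We may therefore assume that $u=u_f$, where $f$ is a bounded probability density on lines staying within $\rho/2$ of the $t$-axis for $|t|\le1$.

Let $t_1<\dots<t_J$ be the points of $N^{-1}\mathbb Z\cap[-2,2]$ with $\operatorname{dist}((t_j,0),F_T)\ge2\rho$, and let $t_j=t_J$ for $j>J$. Set

$$
b_j(t)=e^{-t_j/\rho}(t-t_j),\qquad
\xi(t)=\sum_{j\ge1}\epsilon_j2^{-j}b_j(t)+N^{-1}2^{-J}(\zeta_0+\zeta_1t).
$$

The coefficients of $\xi$ are bounded uniformly in $N$ and have a bounded density. Consider a point $(t,z)$ with $|z|\le\rho$.

* If $(t,z)\in F_T$, then $|t-t_j|\ge\rho$ for all $j$. Hence $|t-t_{j+1}|/|t-t_j|\le1+(t_{j+1}-t_j)/\rho$, so $|b_j(t)|$ is nonincreasing in $j$ and at least $\rho e^{-2/\rho}$. By Lemma 3.1(2), the density of $\xi(t)$ is at most $C$.
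* If $(t,z)\in F_R$, then all grid points in $[t,t+\rho]$ occur among the $t_j$. Let $k$ be the number of $t_j\le t$. Then $|b_{k+m}(t)|\le Cm/N$ for $m\le\rho N$, and trivially also for larger $m$. By Lemma 3.1(3), $\xi(t)$ lies in a set of measure at most $C/N$.

Let $g_N$ be the density of the coefficients of $N^{-1}(\xi^1,\dots,\xi^{n-1})$, with independent copies $\xi^k$. Draw $\nu=\lceil N^{n-1/2}\rceil$ independent samples $(p_i,q_i)$ from $f$, and let $u_N$ be the control belonging to $\nu^{-1}\sum_ig_N(\cdot-p_i,\cdot-q_i)$. For large $N$, all its lines stay within $\rho$ of the axis. By (3.1), $Bu_N$ is the mean of $\nu$ independent copies of a random function $d\ge0$ with

$$
\|d\|_{L^1}\le2,\qquad d\le CN^{n-1}\text{ on }F_T,\qquad|F_R\cap\{d>0\}|\le CN^{2-2n}.
$$

Since $f*g_N\to f$ in $L^1$, we have $\mathbb Ed\to Bu$ in $L^1(\Omega)$. Moreover,

$$
\mathbb E\|Bu_N-\mathbb Ed\|_{L^2(F_T)}^2\le CN^{n-1}/\nu\to0,\qquad
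|F_R\cap\{Bu_N>0\}|\le CN^{3/2-n}\to0 .
$$

Finally, split the kernel of $K$ at $|x-x'|=r$. The near part has norm at most $r$ on $L^1$, and the far part is bounded by $Cr^{1-n}$. A variance estimate gives

$$
\mathbb E\|K(Bu_N-\mathbb Ed)\|_{L^1}\le Cr+Cr^{1-n}\nu^{-1/2}
$$

for every $r>0$, so the left side tends to zero. We can thus choose realizations with $Bu_N\to Bu$ in $L^1(F_T)$, $Bu_N\to0$ in measure on $F_R$, and $KBu_N\to KBu$ in $L^1(\Omega)$. The claim follows from (2.1). ∎

This identifies the limit problem. For $L'\ge0$, let

$$
\mathcal V_s(L')=\inf_{u\ge0}\Big(|\omega_T\cap\{Du<U\}|+|\omega_R\cap\{D_su>L'\}|\Big).
$$

**Theorem 3.7.** *For all $0\le\sigma_s\le\sigma$ and $0\le L'<L$,*

$$
\mathcal V_s(L)\le\lim_{M\to\infty}\mathcal V^*(M)\le\mathcal V_s(L').
$$

*In particular, the limit equals $\mathcal V_s(L)$ for all but countably many $L\in(0,U)$.*

*Proof.* The first inequality follows from $D_su\le Du$. For the second, choose $\theta>1$ with $\theta L'<L$. Applying Proposition 3.6 to $\theta u$ gives

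$$
\limsup_{N\to\infty}\mathcal V(u_N)\le|\omega_T\cap\{Du<U\}|+|\omega_R\cap\{D_su>L'\}|
$$

for every control $u$. The last assertion holds because $\mathcal V_s$ is monotone. ∎

## 4 Comparison with $L^1$ penalization

We now return to (P). As in [3], strict convexity and the direct method give a unique solution $\bar u$. By Proposition 2.3, a control with small violated volume must use lines that run through overdosed tissue for a length greater than $\lambda$. The penalty charges for exactly these lines.

**Theorem 4.1.** *There are $c,\Lambda>0$ such that $\mathcal V(\bar u)\ge c$ for all $M>0$ in each of the following cases:*

1. *$\beta_2\ge\Lambda\beta_1$;*
2. *$\omega_T$ and $\Omega$ are concentric balls, and $\beta_1,\beta_2>0$ are arbitrary.*

*If in addition $\sigma_sU\le\kappa L$, then $\mathcal V(\bar u)\ge c(\log M)^{n-1}\mathcal V^*(M)$ for $M\ge2$. For $n=2$, the ratio $\mathcal V(\bar u)/\mathcal V^*(M)$ then has the exact order $\log M$.*

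*Proof.* (1) Let $\Lambda=e^{2\sigma}/\lambda$ and $u'=\bar u\chi_{\mathcal H(\bar u)}$, and suppose that $u'\ne0$. For $0<\epsilon<1$, the control $\bar u-\epsilon u'$ is admissible and has smaller norm. Its target penalty exceeds that of $\bar u$ by at most

$$
\epsilon\beta_1\|Du'\|_{L^1}\le\epsilon\beta_1e^\sigma\|u'\|_{L^1}.
$$

By dominated convergence, its risk penalty is smaller by $\epsilon\beta_2\int_{E_R}Du'+o(\epsilon)$. Here

$$
\beta_2\int_{E_R}Du'\ge\beta_2e^{-\sigma}\int_\Gamma u'\,X\chi_{E_R}>\beta_2e^{-\sigma}\lambda\|u'\|_{L^1}\ge\beta_1e^\sigma\|u'\|_{L^1},
$$

which contradicts optimality. Hence $u'=0$, and Proposition 2.3 with $Z=\emptyset$ gives $\mathcal V(\bar u)\ge c_1$.

(2) Center the balls at the origin. By uniqueness, $\bar u$ is invariant under rotations, so $E_R=\{x:|x|^2\in F\}$ for some $F\subset\mathbb R$. Since $\omega_R$ stays away from the origin, $|F|\le C|E_R|$. For a line at distance $p$ from the origin,

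$$
X\chi_{E_R}(\ell)=\int_{F\cap(p^2,\infty)}\frac{ds}{\sqrt{s-p^2}}\le2|F|^{1/2}\le C|E_R|^{1/2}.
$$

So either $|E_R|\ge c$, or $\mathcal H(\bar u)$ is empty and Proposition 2.3 applies again.

The remaining statements follow from Theorems 3.4 and 2.5. ∎

**Remark 4.2.** The proof of (1) also applies to every solution of (P) without the control cost, which is the limit problem for large weights in [3]. The proof of (2) uses only uniqueness and symmetry. It therefore covers any nonnegative convex functions of the dose in place of the two penalty integrands.

The quadratic penalization of the state constraints, used for comparison in [3], violates a fixed volume in every geometry. Indeed, comparing with $u=0$ bounds the $L^2$ norm of its violation by $U|\omega_T|^{1/2}$. Corollary 2.2 and the Cauchy–Schwarz inequality then give $\mathcal V\ge c$.

## 5 Conclusions

For radiative transport, infeasibility of the pointwise dose constraints does not force a fixed violated volume. With weak scattering the least violated volume tends to zero as the control bound grows, at the exact rate $1/\log M$ in the plane. With arbitrary scattering, only the scattered dose remains as an obstruction. In the cases of Theorem 4.1, $L^1$ penalization does not follow this decay. This also exposes a weakness of a purely volumetric objective, since the volume is saved by creating thin regions of very high dose. By Corollary 2.2, an additional bound $Du\le H$ on $\omega_R$ restores the estimate $\mathcal V(u)\ge c/\max(H,U)$.

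Two questions are not settled here. The first is the exact rate for $n\ge3$. The proof of Theorem 2.5 works in every dimension, so Lemma 2.4 with $\Phi(\delta)=|\log\delta|^{n-1}$ would show that Theorem 3.4 is sharp. The second is whether Theorem 4.1 holds for all weights without symmetry.

## References

1. I. Altaf, *On the measure of neighborhoods of Kakeya and truncated Nikodym sets*, arXiv:2611.30622.
2. E. Bakaev, A. Yehudayoff, *Volume stability of plank covers*, arXiv:2609.30409.
3. R. C. Barnard, C. Clason, *$L^1$ penalization of volumetric dose objectives in optimal control of PDEs*, Comput. Optim. Appl. 67 (2017); arXiv:1607.01655.
4. R. Barnard, M. Frank, M. Herty, *Optimal radiotherapy treatment planning using minimum entropy models*, arXiv:1105.5261.
5. A. Brahme, J.-E. Roos, I. Lax, *Solution of an integral equation encountered in rotation therapy*, Phys. Med. Biol. 27 (1982).
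6. A. Chang, R. Fraser, A. McDonald, M. Meyer, K. Taylor, *Prescribed projections for a general class of maps and efficient covering by variable plane curves*, arXiv:2609.31602.
7. A. Chang, A. McDonald, K. Taylor, *Prescribed projections and efficient coverings by curves in the plane*, arXiv:2310.08776.
8. A. Córdoba, *The Kakeya maximal function and the spherical summation multipliers*, Amer. J. Math. 99 (1977).
9. A. M. Cormack, E. T. Quinto, *The mathematics and physics of radiation dose planning using X-rays*, Contemp. Math. 113 (1990).
10. R. O. Davies, *On accessibility of plane sets and differentiation of functions of two real variables*, Proc. Cambridge Philos. Soc. 48 (1952).
11. K. J. Falconer, *Sets with prescribed projections and Nikodym sets*, Proc. London Math. Soc. 53 (1986).
12. R. J. Fernández-Delgado, M. de la Salle, *A construction of Kakeya sets in arbitrary dimension*, arXiv:2607.14824.
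13. M. Frank, M. Herty, A. N. Sandjo, *Optimal radiotherapy treatment planning governed by kinetic equations*, Math. Models Methods Appl. Sci. 20 (2010).
14. A. Fu, B. Ungun, L. Xing, S. Boyd, *A convex optimization approach to radiation treatment planning with dose constraints*, Optim. Eng. 20 (2019); arXiv:1809.00744.
15. U. Keich, *On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$*, Bull. London Math. Soc. 31 (1999).
16. E. Sawyer, *Families of plane curves having translates in a set of measure zero*, Mathematika 34 (1987).
17. J. Tervo, P. Kokkonen, *On existence of $L^1$-solutions for coupled Boltzmann transport equation and radiation therapy treatment optimization*, arXiv:1406.3228.
18. H. Wang, J. Zahl, *Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions*, arXiv:2502.17655.
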